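# ReservePredict: Exact Limits on Competing with Confidence Thresholds Under an Error Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SafePredict meta-algorithm of Kocak, Ramirez, Erkip and Shasha uses refusals to hold the error rate at a target $\epsilon$ on every data stream. They recommend stacking it on a confidence-based refusal rule. We determine exactly how efficient such a system can be when the right rule is not known in advance. Suppose it must make a fraction $c(p)$ of as many predictions as any available rule whose error rate is $p<\epsilon$. This is possible for all ensembles of rules if and only if

$$\int_\epsilon^1 \sup_{p<\epsilon}\Big(\frac{c(p)\,x}{x-p}-1\Big)_+dx\le\epsilon .$$

The lower bound holds even when the confidence scores are the true error probabilities. The matching algorithm assumes nothing about the data and has finite-time guarantees. We also find the exact cost of SafePredict's promise to stop refusing a good base predictor. For $\epsilon=5\%$ and $p=4.5\%$, that promise lowers the best possible fraction from 63% to 11%. A second exact criterion covers guarantees that depend on how often a rule predicts rather than on its error rate.

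## 1 Introduction

A system that may refuse to predict is judged by how often it errs and by how often it answers. Kocak et al. [1] control the first quantity with no statistical assumptions. Their efficiency theorem covers the case in which the base predictor already meets the target, and concludes that only finitely many predictions are refused.

Refusals matter most when the base predictor misses the target but meets it on its confident predictions. For this case, [1] places SafePredict on top of a confidence threshold and evaluates the combination experimentally. One might hope for a theorem saying that a valid meta-algorithm can predict as often as the best valid threshold. We show that this is false in general, and identify everything that can be guaranteed in its place.

### 1.1 Prior Work

Thresholding the error probability is optimal for a known, fixed distribution [2]. Humbert et al. [3] bound the error on selected rounds for arbitrary streams, but their optimality results need stochastic assumptions. Lee et al. [4] learn a threshold from adversarial bandit feedback. They bound regret for a weighted sum of refusals and excess error, rather than the fraction of predictions retained. Ao et al. [5] maximize the number of acceptances under a running error constraint when the error probabilities are observed and i.i.d. Srinivas [6] studies an adversarial trade-off between coverage and interval length in conformal prediction.

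Long-term adversarial constraints are known to rule out vanishing regret [7]. Average-value constraints can rule out any nontrivial competitive ratio [8]. Positive results include logarithmic ratios for a fixed budget [9] and ratios governed by a strict feasibility parameter [10]. To our knowledge, the optimal ratio for prediction with refusals was not known.

We borrow several ideas.

- Treating unused error as wealth comes from alpha-investing [11]; see also [5].
- Reserving resources by price, and testing an algorithm on steadily improving prices, come from one-way trading [12], online knapsack [13] and online booking [14]. These are the closest technical precedents, although their budgets are given at the start and their prices are observed.
- We handle unobserved losses by defensive forecasting [15]. Our potential combines Blackwell's quadratic term [16] with product weights [17] mixed over learning rates [18].
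- Section 5 uses identification by enumeration [19].

### 1.2 Contributions

1. We characterize the efficiency guarantees compatible with validity, as a function of the competing rule's error rate (Theorem 2.1).
2. We give a meta-algorithm, ReservePredict, that attains each of them against any countable ensemble. Its excess error rate is $O(1/\sqrt{T^*})$ after $T^*$ predictions, the worst-case order in [1].
3. For a single error rate $p$, the optimal fraction is asymptotic to $1/\log\frac{\epsilon}{\epsilon-p}$ as $p\uparrow\epsilon$. Keeping SafePredict's efficiency guarantee lowers it to exactly $\min\{1,\frac{\epsilon-p}{\epsilon(1-\epsilon)}\}$.
4. We characterize the guarantees that depend only on the competing rule's efficiency (Theorem 5.1).

Section 2 states the main theorem. Section 3 gives the algorithm, and Section 4 the lower bound and its consequences. Section 5 proves the second characterization.

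### 1.3 Notation

Logarithms are natural, and $z_+=\max\{z,0\}$.

| Notation | Description | Section |
|---|---|---|
| $\epsilon$ | Target error rate, in $(0,1)$ | 2.1 |
| $a_{i,t},\ l_{i,t}$ | Indicator that $P_i$ predicts at time $t$, and its loss | 2.1 |
| $N_{i,T},\ L_{i,T}$ | Number of predictions and total loss of $P_i$ | 2.1 |
| $w_t$ | Probability that the meta-algorithm predicts | 2.1 |
| $T^*,\ L_T^*$ | Its expected number of predictions and total loss up to time $T$ | 2.1 |
| $c,\ g$ | Profile and schedule | 2.1, 3 |
| $F_t,\ q_t$ | Reserve and loss forecast | 3 |

## 2 Problem Setup and Background

### 2.1 Problem Formulation

We have a finite or countable ensemble of predictors $P_1,P_2,\dots$, each of which may refuse. Round $t$ proceeds as follows.

1. Each $P_i$ offers a prediction ($a_{i,t}=1$) or refuses ($a_{i,t}=0$).
2. As a function of the data seen so far, the meta-algorithm $M$ assigns probabilities $w_{i,t}$ to the offered predictions. It refuses with probability $1-w_t$, where $w_t=\sum_i w_{i,t}\le1$.
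3. The losses $l_{i,t}\in[0,1]$ are revealed.

The setting of [1] is that of one predictor that never refuses. Put

$$T^*=\sum_{t\le T}w_t,\quad L_T^*=\sum_{t\le T}\sum_i w_{i,t}l_{i,t},\quad N_{i,T}=\sum_{t\le T}a_{i,t},\quad L_{i,T}=\sum_{t\le T}a_{i,t}l_{i,t}.$$

**Definition 2.1** (following [1]). $M$ is *valid* if $\limsup L_T^*/T^*\le\epsilon$ on every stream on which $T^*\to\infty$. The *efficiency* of $M$ on a stream is $\liminf T^*/T$, and that of $P_i$ is $\liminf N_{i,T}/T$.

**Definition 2.2.** $P_i$ has *level* $p$ on a stream if $N_{i,T}\to\infty$ and $\limsup L_{i,T}/N_{i,T}\le p$. A *profile* is any function $c:[0,\epsilon)\to[0,1]$. We say that $M$ *attains* $c$ if, on every stream and for every $P_i$ of level $p<\epsilon$,

$$\liminf_{T\to\infty}T^*/N_{i,T}\ge c(p).$$

It *weakly attains* $c$ if, in the same circumstances, its efficiency is at least $c(p)$ times that of $P_i$.

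Attaining a profile implies weakly attaining it.

### 2.2 Confidence-Based Refusals

Our lower bound uses the setting most favorable to confidence thresholds. In a *calibrated stream* there is one base predictor $P$. A score $\epsilon_t$ is shown to $M$ at the start of round $t$. Conditionally on this score and the past, the loss $l_t$ of $P$ is Bernoulli($\epsilon_t$). The *Chow rule* $C_x$ offers the prediction of $P$ exactly when $\epsilon_t\le x$. Thus $C_1=P$.

For a profile $c$ and $x>\epsilon$, define

$$g_c(x)=\sup_{0\le p<\epsilon}\Big(\frac{c(p)\,x}{x-p}-1\Big)_+ .$$

**Theorem 2.1.** *Let $c$ be a profile.*

*(a) If $\int_\epsilon^1g_c\le\epsilon$, then for every ensemble some valid meta-algorithm attains $c$.*

*(b) If $\int_\epsilon^1g_c>\epsilon$, then for some finite ensemble of Chow rules no valid meta-algorithm even weakly attains $c$. The failure occurs almost surely on a calibrated stream.*

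So knowing the true error probabilities does not enlarge the set of attainable profiles.

## 3 Reliable Prediction with Reserves

A prediction with loss below $\epsilon$ earns slack, which can later pay for predictions with loss above $\epsilon$. ReservePredict stores its slack as permits. A permit labelled $x$ allows one prediction with forecast loss at most $x$, and ties up $x-\epsilon$ units of slack.

The *reserve* $F(x)$, for $x\in(\epsilon,1]$, is the mass of permits labelled at least $x$. It ties up $\int_\epsilon^1F$ units in total. New permits are issued according to a *schedule*, which is a continuous nonincreasing function $g:(\epsilon,1]\to[0,\infty)$ with $\int_\epsilon^1 g=\epsilon$.

In each round the algorithm picks a forecast $q\in[0,1]$ and a prediction probability $w\in[0,1]$. Write $F(\epsilon)=\sup_{x>\epsilon}F(x)$, which may be infinite. The pair $(q,w)$ is *admissible* for $F$ if one of the following holds:

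- $q<\epsilon$ and $w=1$;
- $q=\epsilon$ and $w\ge\min\{1,F(\epsilon)\}$;
- $q>\epsilon$ and $w=\min\{1,F(q)\}$.

Start from $F_0=0$, and let $(q_t,w_t)$ be admissible for $F_{t-1}$. If $q_t\le\epsilon$, set $\tilde F=F_{t-1}$. Otherwise spend the cheapest permits that cover $q_t$:

$$\tilde F(x)=\begin{cases}F_{t-1}(x)-w_t,&x\le q_t,\\ \min\{F_{t-1}(x),\,F_{t-1}(q_t)-w_t\},&x>q_t.\end{cases}\tag{1}$$

Then turn all free slack into permits. With $S_t=\sum_{s\le t}w_s(\epsilon-q_s)$, set

$$F_t=\tilde F+\kappa_tg,\qquad \kappa_t=\frac1\epsilon\Big(S_t-\int_\epsilon^1\tilde F\Big).\tag{2}$$

**Lemma 3.1.** *For any admissible choices, $F_t$ is continuous, nonincreasing and nonnegative, and $S_t=\int_\epsilon^1F_t\ge0$. Moreover $\kappa_t\ge0$, and $\kappa_t=1-q_t/\epsilon$ when $q_t\le\epsilon$.*

*Proof.* We use induction on $t$. Equation (2) gives $\int F_t=S_t$. If $q_t\le\epsilon$, then $\kappa_t=w_t(\epsilon-q_t)/\epsilon=1-q_t/\epsilon$.

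If $q_t>\epsilon$, then $w_t\le F_{t-1}(q_t)$, so $\tilde F$ is continuous, nonincreasing and nonnegative. Also $\int\tilde F\le S_{t-1}-w_t(q_t-\epsilon)=S_t$, so $\kappa_t\ge0$. In both cases, adding $\kappa_tg$ preserves the three properties. ∎

It remains to choose the forecasts. Rounds in which every predictor refuses change none of our sums, so the algorithm and its analysis skip them.

> **Algorithm 1: ReservePredict**
>
> *Parameters:* target $\epsilon$; schedule $g$; prior weights $\pi_i>0$ summing to 1.
>
> *Initialize* $F_0=0$, $R_0=0$ and $Z_{i,k,0}=\pi_i\eta_k$, where $\eta_k=2^{-k}$ for $k\ge1$.
>
> For each round $t$:
>
> 1. Set $b_{i,t}=a_{i,t}\sum_k\eta_kZ_{i,k,t-1}$, $\;b_t=\sum_ib_{i,t}$, and $u_t=b_t/(2(R_{t-1})_+)\in(0,\infty]$.
> 2. Choose $(q_t,w_t)$ by the first case that applies.
>    - If $u_t\ge1$, take $q_t=0$ and $w_t=1$.
>    - If $u_t\le F_{t-1}(1)$, take $q_t=1$ and $w_t=\min\{1,F_{t-1}(1)\}$.
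>    - Otherwise take $w_t=u_t$. Let $q_t$ be the largest solution of $F_{t-1}(q)=u_t$ in $(\epsilon,1]$, or $\epsilon$ if there is none.
> 3. Follow $P_i$ with probability $w_{i,t}=w_tb_{i,t}/b_t$.
> 4. Observe the losses and let $\bar l_t=\sum_ib_{i,t}l_{i,t}/b_t$. Update $F_t$ by (1) and (2), and set
> $$R_t=R_{t-1}+w_t(\bar l_t-q_t),\qquad Z_{i,k,t}=Z_{i,k,t-1}\big(1+\eta_ka_{i,t}(q_t-l_{i,t})\big).$$

All sums converge because $0<Z_{i,k,t}\le\pi_i\eta_k(3/2)^t$. The pair in step 2 is always admissible. In particular, if the equation in the last case has no solution, continuity gives $F_{t-1}<u_t$ throughout $(\epsilon,1]$.

### 3.1 Validity

The forecasts need not be accurate in individual rounds. It is enough that, in total, they barely understate our loss and barely overstate that of each predictor.

**Lemma 3.2.** *For every $T$ we have $R_T\le\sqrt{T^*+1}$. Furthermore, if $n\ge\max\{1,T^*,N_{i,T}\}$, then for all $t\le T$,*

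$$D_{i,t}:=\sum_{s\le t}a_{i,s}(q_s-l_{i,s})\le3\sqrt{n\log\big((1+n)^2/\pi_i\big)}.\tag{3}$$

*Proof.* Write $t^*=\sum_{s\le t}w_s$ and define

$$\Phi_t=(R_t)_+^2-t^*+\sum_{i,k}Z_{i,k,t},$$

so that $\Phi_0=1$. We use $(R+d)_+^2\le R_+^2+2R_+d+d^2$ with $d=w_t(\bar l_t-q_t)$, for which $d^2\le w_t$. The sum of the $Z$'s changes by $b_t(q_t-\bar l_t)$. Therefore

$$\Phi_t-\Phi_{t-1}\le\big(2(R_{t-1})_+w_t-b_t\big)(\bar l_t-q_t).$$

In the first case of step 2, the first factor is nonpositive and the second is nonnegative. In the second case the signs are reversed. In the third case the first factor is zero. Hence $\Phi_t\le1$ for all $t$, which gives $R_T\le\sqrt{T^*+1}$ and $Z_{i,k,t}\le1+t^*$.

Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, the last bound implies

$$D_{i,t}\le\eta_kn+\frac1{\eta_k}\log\frac{1+n}{\pi_i\eta_k}\qquad\text{for every }k.$$

Let $\Lambda=\log((1+n)^2/\pi_i)>1$. If $n\le4\Lambda$, then $D_{i,t}\le n\le2\sqrt{n\Lambda}$. Otherwise choose $\eta_k\in(\frac12\sqrt{\Lambda/n},\sqrt{\Lambda/n}\,]$. Then $1/\eta_k\le2\sqrt n\le1+n$, so $D_{i,t}\le\eta_kn+\Lambda/\eta_k\le3\sqrt{n\Lambda}$. ∎

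**Theorem 3.3.** *For every schedule, ensemble and stream, ReservePredict satisfies*

$$L_T^*\le\epsilon T^*+\sqrt{T^*+1}\qquad\text{for all }T.\tag{4}$$

*In particular, it is valid.*

*Proof.* We have $L_T^*-\epsilon T^*=R_T-S_T$. Apply Lemmas 3.1 and 3.2. ∎

### 3.2 Efficiency

Associate with a schedule $g$ the profile

$$c_g(p)=\min\Big\{1,\ \inf_{\epsilon<x\le1}\big(1+g(x)\big)\Big(1-\frac px\Big)\Big\}.$$

The next lemma compares the algorithm with any selection of rounds, even one made in hindsight. The idea is to stay prepared, for every $x$, for the competitor to spend all of its remaining slack on predictions of loss $x$.

**Lemma 3.4.** *Let the pairs $(q_t,w_t)$ be admissible. Let $0\le p<\epsilon$, $E\ge0$ and $a_1,\dots,a_T\in\{0,1\}$ satisfy $\sum_{s\le t}a_s(q_s-p)\le E$ for all $t\le T$. Then*

$$T^*\ge c_g(p)\Big(\sum_{t\le T}a_t-\frac E{\epsilon-p}\Big).$$

*Proof.* Write $c=c_g(p)$ and $B_t=E+\sum_{s\le t}a_s(p-q_s)\ge0$. For $x\in[\epsilon,1]\cup\{\infty\}$, define

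$$H_t(x)=t^*+F_t(x),\qquad U_t(x)=\sum_{s\le t}a_s+\frac{B_t}{x-p}-\frac E{\epsilon-p},$$

with $F_t(\infty)=0$ and $B_t/\infty=0$. The function $U_t$ is nonincreasing in $x$, and

$$U_t(x)-U_{t-1}(x)=a_t\,\frac{x-q_t}{x-p},\tag{5}$$

where the fraction is 1 at $x=\infty$.

We prove $H_t\ge cU_t$ by induction. The lemma is the case $t=T$, $x=\infty$. Initially $H_0=0\ge cU_0$. In the inductive step it suffices to treat $x>\epsilon$, since $x=\epsilon$ follows by taking a limit. Write $q=q_t$.

*Case 1: $q<\epsilon$.* At $x=\infty$, $H$ grows by $1\ge ca_t$. At finite $x$, Lemma 3.1 shows that $H$ grows by $1+(1-q/\epsilon)g(x)$. We claim that

$$1+(1-q/\epsilon)g(x)\ge c\,\frac{x-q}{x-p}.$$

Both sides are affine in $q$. The inequality holds at $q=0$ by the definition of $c_g$, and at $q=\epsilon$ because $c\le1$. This proves the claim. Its right side is nonnegative, so (5) completes the step.

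*Case 2: $\epsilon<x\le q$.* By (1) and $\kappa_t\ge0$, $H(x)$ does not decrease. By (5), $U(x)$ does not increase.

*Case 3: $\epsilon\le q<x$.* We first show that

$$H_t(x)\ge\min\{H_{t-1}(x)+1,\ H_{t-1}(q)\}.\tag{6}$$

If $w_t=1$, this follows from $\tilde F(x)\ge\min\{F_{t-1}(x),F_{t-1}(q)-1\}$. If $w_t<1$, admissibility gives $w_t\ge F_{t-1}(q)$, so $H_t(x)\ge t^*\ge H_{t-1}(q)$.

Since $q>p$, the increment in (5) is at most 1. Hence $H_{t-1}(x)+1\ge cU_t(x)$. For the other term,

$$H_{t-1}(q)\ge cU_{t-1}(q)=cU_t(q)\ge cU_t(x),$$

by the inductive hypothesis, (5) and monotonicity, in that order. Both terms in (6) are therefore at least $cU_t(x)$. ∎

**Theorem 3.5.** *Fix $i$, $T$ and $0\le p<\epsilon$. Let $n=N_{i,T}\ge1$ and $\Delta=\max_{0\le t\le T}(L_{i,t}-pN_{i,t})$. ReservePredict satisfies*

$$T^*\ge c_g(p)\left(n-\frac{\Delta+3\sqrt{n\log((1+n)^2/\pi_i)}}{\epsilon-p}\right).\tag{7}$$

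*Consequently it attains $c_g$.*

*Proof.* If $T^*>n$, the bound is immediate. Otherwise (3) applies. Since

$$\sum_{s\le t}a_{i,s}(q_s-p)=D_{i,t}+L_{i,t}-pN_{i,t},$$

we may use Lemma 3.4 with $E$ equal to the numerator in (7). If $P_i$ has level $p$, then $n\to\infty$ and $\Delta=o(n)$, which gives the last claim. ∎

When error probabilities are announced, as in [5], they can serve directly as the $q_t$. Lemma 3.1 then meets the running constraint exactly. Lemma 3.4 with $E=0$ gives the ratio $c_g(p)$, in any arrival order, against the best offline selection whose running mean error probability never exceeds $p$.

### 3.3 Choosing the Schedule

*Proof of Theorem 2.1(a).* On $(\epsilon,\infty)$, the function $g_c$ is a supremum of convex nonincreasing functions and is at most $\epsilon/(x-\epsilon)$. It is therefore continuous and nonincreasing. Add a nonnegative constant to obtain a schedule $g\ge g_c$. Then $1+g(x)\ge c(p)x/(x-p)$ for all $x$ and $p$, so $c_g\ge c$. Apply Theorems 3.3 and 3.5. ∎

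The *flat schedule* $g\equiv\epsilon/(1-\epsilon)$ recovers the finite-refusal guarantee of [1].

**Corollary 3.5.1.** *With the flat schedule, ReservePredict attains*

$$c_{\rm flat}(p)=\min\Big\{1,\frac{\epsilon-p}{\epsilon(1-\epsilon)}\Big\}.$$

*If some $P_i$ never refuses and has a level below $\epsilon$, then $w_t=1$ for all large $t$.*

*Proof.* The formula is $c_g$. By (1) and (2), $F_t$ is constant in $x$, so $F_t\equiv S_t/(1-\epsilon)$. Since $w_t=1$ whenever $q_t<\epsilon$,

$$S_T\ge\sum_{t\le T}(\epsilon-q_t)=\epsilon T-L_{i,T}-D_{i,T}.$$

This tends to infinity by (3) with $n=T$. Once $F_{t-1}\ge1$, admissibility forces $w_t=1$. ∎

## 4 A Matching Lower Bound

### 4.1 The Construction

The adversary supplies slack and then offers predictions of steadily improving quality. A meta-algorithm that keeps pace with every threshold overspends. Validity and efficiency are asymptotic, so a single episode proves nothing. We repeat the episode in such a way that one fixed threshold stays accurate while $M$ falls behind it infinitely often.

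**Lemma 4.1.** *Let $\epsilon=x_0<x_1<\dots<x_K\le1$, $p_j\in[0,\epsilon)$ and $c_j\in[0,1]$ satisfy*

$$\sum_{j=1}^K(x_j-x_{j-1})\Big(\frac{c_jx_j}{x_j-p_j}-1\Big)_+>\epsilon.\tag{8}$$

*Let $M$ be valid for the ensemble $P_j=C_{x_j}$, $1\le j\le K$. There is a calibrated stream on which, almost surely, some $P_j$ has level $p_j$ and positive efficiency, while*

$$\liminf T^*/N_{j,T}<c_j.$$

*If $x_K<1$, we can also make the efficiency of $M$ less than $c_j$ times that of $P_j$.*

*Proof.* Put $m_j=p_j/(x_j-p_j)$, so that $1+m_j=x_j/(x_j-p_j)$. Choose real numbers $c'_j<c_j$ for which the left side of (8) still equals $\epsilon+\gamma$ with $\gamma>0$.

*The stream.* Time is divided into epochs. If $\tau$ rounds precede the $k$-th epoch, let $n=k(1+\tau)$, so that $\tau=o(n)$. The epoch opens with $n$ rounds of score 0. It continues with phases $j=K,K-1,\dots,1$, where phase $j$ has $\lfloor m_jn\rfloor$ rounds of score $x_j$.

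Let $nz_j$ be the sum of $w_t$ over phases $K,\dots,j$ of this epoch. We say that $M$ *fails at $j$* if

$$1+z_j<c'_j(1+m_j).$$

The epoch ends after the first phase at which $M$ fails, or after phase 1 if there is no failure. Its length is $O(n)$.

By the strong law for bounded martingale differences, $\sum_{t\le T}w_t(l_t-\epsilon_t)$ and each $\sum_{t\le T}a_{j,t}(l_t-\epsilon_t)$ are $o(T)$ almost surely. We work on this event.

*All but finitely many epochs contain a failure.* In an epoch without failure, $z_j\ge(c'_j(1+m_j)-1)_+$ for every $j$. With $z_{K+1}=0$, summation by parts gives

$$\begin{aligned}\sum_{t\in\text{epoch}}w_t(\epsilon_t-\epsilon)&\ge-\epsilon n+n\sum_j(x_j-\epsilon)(z_j-z_{j+1})\\&=-\epsilon n+n\sum_j(x_j-x_{j-1})z_j\ \ge\ \gamma n.\end{aligned}$$

At the end of such an epoch, $L_T^*-\epsilon T^*\ge\gamma n-o(n)$ and $T^*=O(n)$. Infinitely many such epochs would force $T^*\to\infty$ and contradict validity.

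*One threshold stays accurate.* Let $j$ be the smallest index at which $M$ fails infinitely often. No sufficiently late epoch reaches a phase below $j$. In a late epoch, $P_j$ therefore predicts on the $n$ opening rounds and then on at most $m_jn$ rounds, all of score $x_j$. Since $m_j(x_j-p_j)=p_j$, the sum of $a_{j,t}(\epsilon_t-p_j)$ over any initial segment of the epoch is nonpositive. Hence $L_{j,T}\le p_jN_{j,T}+o(T)$.

The ratio $N_{j,T}/T$ does not decrease during the opening rounds. In the rest of the epoch, $N_{j,T}\ge n$ and $T=O(n)$. Thus $P_j$ has positive efficiency, and so it has level $p_j$.

At each failure at $j$, we have $T^*\le c'_j(1+m_j)n+\tau$ and $N_{j,T}\ge(1+m_j)n-1$. This gives $\liminf T^*/N_{j,T}\le c'_j<c_j$.

*Comparing efficiencies.* Suppose $x_K<1$. Set $A_{K+1}=\lceil1+\sum_im_i\rceil$ and $A_i=\lceil1+m_i\rceil A_{i+1}$. After a failure at $i$, pad the epoch to length $A_in$ with rounds of score 1. Every $P_j$ refuses these rounds, and all the preceding arguments still apply.

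Consider a late epoch after its opening rounds. During the padding that follows a failure at $j$, we have $N_{j,T}/T\ge(1+m_j)/A_j-o(1)$. At all other times,

$$N_{j,T}/T\ge1/A_{j+1}-o(1)\ge(1+m_j)/A_j-o(1).$$

So $P_j$ has efficiency at least $(1+m_j)/A_j$. At the end of each epoch with a failure at $j$, we have $T^*/T\le c'_j(1+m_j)/A_j+o(1)$. ∎

*Proof of Theorem 2.1(b).* Since $g_c$ is nonincreasing, its integral is the supremum of $\sum_j(x_j-x_{j-1})g_c(x_j)$ over $\epsilon=x_0<\dots<x_K<1$. Choose such a sum exceeding $\epsilon$. Choose each $p_j$ to nearly achieve the supremum defining $g_c(x_j)$, so that (8) holds with $c_j=c(p_j)$. Apply Lemma 4.1. ∎

### 4.2 Known and Unknown Levels

For a single level $p\in(0,\epsilon)$, let $c^*(p)$ be the largest fraction that can be guaranteed for all ensembles. Let $W$ be the Lambert function, defined by $W(z)e^{W(z)}=z$.

**Corollary 4.1.1.** *We have $c^*(p)=1$ if and only if $p\log\frac{1-p}{\epsilon-p}\le\epsilon$. Moreover,*

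$$c^*(p)=\frac1{1+W\!\big(\frac p{\epsilon-p}\,e^{-1-\epsilon/p}\big)}\tag{9}$$

*whenever the right side is at most $1-p$. In particular, $c^*(p)\sim1/\log\frac\epsilon{\epsilon-p}$ as $p\uparrow\epsilon$.*

*Proof.* Apply Theorem 2.1 to profiles that vanish away from $p$. It shows that $c^*(p)$ is the largest $c\le1$ with

$$I(c):=\int_\epsilon^1\Big(\frac{cp}{x-p}-(1-c)\Big)_+dx\le\epsilon.$$

Evaluating $I(1)$ gives the first claim. For $1-p/\epsilon\le c\le1-p$, the integrand vanishes from $x=p/(1-c)\in[\epsilon,1]$ onward, and

$$I(c)=cp\log\frac{cp}{(1-c)(\epsilon-p)}-p+(1-c)\epsilon.$$

With $y=1/c-1$, the equation $I(c)=\epsilon$ becomes $ye^y=\frac p{\epsilon-p}e^{-1-\epsilon/p}$. Its solution has $y\le p/(\epsilon-p)$, so $c\ge1-p/\epsilon$ holds automatically. Since $I$ is strictly increasing where it is positive, (9) follows. The asymptotic formula uses $W(z)\sim\log z$. ∎

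This logarithmic rate cannot be achieved at all levels at once.

**Corollary 4.1.2.** *Let $c$ be a nonincreasing profile. Some positive multiple of $c$ is attainable for all ensembles if and only if $\int_0^\epsilon\frac{c(p)}{\epsilon-p}\,dp<\infty$.*

*Proof.* Let $h(m)=c(\epsilon-m)$ for $0<m\le\epsilon$ and $h(m)=1$ for $m>\epsilon$. Fix $\theta\in(0,1]$. For small $s>0$, taking $p=\epsilon-s$ gives $g_{\theta c}(\epsilon+s)\ge\theta\epsilon h(s)/(2s)-1$. This proves necessity.

Conversely, $h$ is nondecreasing, so for $0<s\le1-\epsilon$,

$$g_{\theta c}(\epsilon+s)\le\theta\sup_{m>0}\frac{h(m)}{s+m}\le\theta\int_0^\infty\frac{h(u)}{(s+u)^2}\,du.$$

Integrating over $s$ yields $\int_\epsilon^1g_{\theta c}\le\theta\int_0^\infty\frac{h(u)}{u(1+u)}\,du$. Under the stated condition, this is at most $\epsilon$ for small $\theta$. ∎

### 4.3 The Price of Finitely Many Refusals

Say that $M$ has the *SafePredict property* if $T^*/T\to1$ whenever some predictor that never refuses has a level below $\epsilon$. This is the efficiency conclusion of [1, Corollary 3.5.1], and it is weaker than refusing finitely often. By Corollary 3.5.1 above, the property is compatible with the profile $c_{\rm flat}$. Nothing better is possible at any level.

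**Theorem 4.2.** *Let $0\le p<\epsilon$ and $c_{\rm flat}(p)<c\le1$. There is a threshold $x\in(\epsilon,1)$ for which the following holds. If $M$ is valid for the ensemble $P_1=C_x$, $P_2=P$ and has the SafePredict property, then on some calibrated stream, almost surely, $C_x$ has level $p$ and $\liminf T^*/N_{1,T}<c$.*

*Proof.* Since $c\epsilon/(\epsilon-p)>1/(1-\epsilon)$, we can choose $x\in(\epsilon,1)$ with $cx/(x-p)-1>\epsilon/(1-\epsilon)$. Take $K=2$, $(x_1,p_1,c_1)=(x,p,c)$ and $x_2=c_2=1$. As $p_2\uparrow\epsilon$, the left side of (8) tends to

$$(x-\epsilon)\Big(\frac{cx}{x-p}-1\Big)+(1-x)\frac\epsilon{1-\epsilon}>\epsilon.$$

So Lemma 4.1 applies for some $p_2<\epsilon$. The SafePredict property excludes $j=2$, which leaves $j=1$. ∎

The property obliges $M$ to keep following $P$ until almost all of its slack is gone, however bad the current predictions are. Table 1 shows the resulting loss.

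*Table 1: Optimal fractions for $\epsilon=0.05$, with each column optimized separately.*

| Level $p$ of the competing rule | 0.010 | 0.025 | 0.040 | 0.045 | 0.0495 |
|---|---|---|---|---|---|
| Valid meta-algorithms, $c^*(p)$ | 1 | 0.95 | 0.76 | 0.63 | 0.34 |
| With the SafePredict property, $c_{\rm flat}(p)$ | 0.84 | 0.53 | 0.21 | 0.11 | 0.01 |

## 5 Efficiency Without a Margin

The efficiency theorem of [1] does not depend on how far below $\epsilon$ the error rate lies. Corollary 4.1.1 rules out a constant fraction with this feature. A guarantee that depends on the competing rule's efficiency is still possible.

**Theorem 5.1.** *Let $\phi:(0,1]\to[0,1]$ be nondecreasing and left-continuous. The following are equivalent.*

*(i) For every ensemble, some valid meta-algorithm has efficiency at least $\phi(\rho)$ whenever a predictor with a level below $\epsilon$ has efficiency at least $\rho$, simultaneously for all $\rho$.*

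*(ii) $\displaystyle\phi(1)+\int_0^1\frac{\phi(\rho)}{\rho^2}\,d\rho\le1$.*

For example, $\phi(\rho)=(1-1/\beta)\rho^\beta$ meets (ii) with equality for every $\beta>1$.

*Proof that (ii) implies (i).* Fix $r\in(0,1)$ and enumerate the pairs $(i,m)$, where $m$ is a positive integer. Discard $(i,m)$ as soon as one of the inequalities

$$N_{i,t}\ge rt-m,\qquad L_{i,t}\le(\epsilon-1/m)N_{i,t}+m$$

fails. Let $Q_r$ copy the predictor in the first pair not yet discarded. Such a pair always exists, since $m$ can be arbitrarily large.

Suppose some predictor has a level below $\epsilon$ and efficiency above $r$. Then some pair is never discarded, and $Q_r$ eventually settles on the first such pair. Hence $Q_r$ has a level below $\epsilon$ and efficiency at least $r$.

Let $M_r$ run ReservePredict with the flat schedule on $Q_r$ alone, skipping the rounds that $Q_r$ refuses. It satisfies (4) on every stream. In the situation just described, its efficiency is at least $r$ by Corollary 3.5.1.

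Condition (ii) forces $\phi(0+)=0$. Define $\mu(dr)=d\phi(r)/r$ on $(0,1)$. Since $1/r=1+\int_r^1\rho^{-2}d\rho$, the total mass of $\mu$ is the left side of (ii). Let $M$ use the $\mu$-integral of the probabilities chosen by the $M_r$, which are Borel functions of $r$.

By Cauchy–Schwarz, $\int\sqrt{T_r^*+1}\,\mu(dr)\le\sqrt{T^*+1}$, so $M$ satisfies (4). By Fatou's lemma, under the hypothesis in (i), its efficiency is at least $\int_{(0,\rho)}r\,\mu(dr)=\phi(\rho)$.

*Proof that (i) implies (ii).* Suppose (ii) fails. Approximating the integral from below gives $0<\rho_1<\dots<\rho_K=1$ and $\delta\in(0,1)$ such that

$$(1-\delta)\sum_j\lambda_j\big(\phi(\rho_j)-2\delta\big)>1,\tag{10}$$

where $\lambda_K=1$ and $\lambda_j=1/\rho_j-1/\rho_{j+1}$ for $j<K$. Note that $\sum_{i\ge j}\lambda_i=1/\rho_j$.

Fix a valid $M$ for $K$ predictors, and use epochs with $n$ chosen as in Lemma 4.1. Each epoch opens with $n$ rounds in which all predictors predict and have loss 0. Phases $j=K,\dots,1$ follow. Phase $j$ has $n_j=A^{K+1-j}n$ rounds, in which every prediction has loss

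$$\epsilon+(1-\delta)\epsilon\lambda_jn/n_j.$$

The integer $A$ is chosen so large that these losses are at most 1 and $1/(A-1)\le\delta$. During the phases, $P_i$ predicts when the fractional part of $t\sqrt2$ is at most $\rho_i$. By equidistribution, $P_i$ has efficiency at least $\rho_i$.

Say that $M$ fails at $j$ if the sum of $w_t$ over phase $j$ is less than $(\phi(\rho_j)-2\delta)n_j$. End the epoch at its first failure. Every epoch has length at most $Cn$ for a constant $C\ge1$.

By (10), an epoch without failure adds $\Omega(n)$ to $L_T^*-\epsilon T^*$. Validity permits only finitely many such epochs. Let $j$ be the smallest index at which $M$ fails infinitely often. At most $\delta n_j$ rounds of an epoch precede its phase $j$, so $M$ has efficiency at most $\phi(\rho_j)-\delta$.

In a late epoch, $P_j$ earns slack $\epsilon n$ in the opening rounds. It then spends at most

$$(1-\delta)\epsilon n\,\rho_j\sum_{i\ge j}\lambda_i+o(n)=(1-\delta)\epsilon n+o(n).$$

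Take $p=\epsilon-\delta\epsilon/(2C)$. The sum of $a_{j,t}(l_{j,t}-p)$ over any initial segment of a late epoch is then nonpositive. So $P_j$ has level $p<\epsilon$ and efficiency at least $\rho_j$, which contradicts (i). ∎

## 6 Conclusion

An assumption-free error guarantee limits how well a meta-algorithm can compete with confidence thresholds, and Theorem 2.1 gives the limit exactly. The difficulty lies in deciding when to spend accumulated slack. It remains when every error probability is known, and having to learn the losses adds only lower-order terms. The finite-refusal guarantee of SafePredict forces early spending, which turns a logarithmic dependence on the margin $\epsilon-p$ into a linear one.

We have not determined the best lower-order term in (7), nor the attainable profiles when a refusal hides the loss.
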